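\documentclass[3p]{elsarticle}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\VAR}{\mathbb{VAR}}
\newcommand{\dd}{\mathrm d}

\begin{document}

\begin{frontmatter}

\title{Conditionally Pareto Efficient Portfolios in Regime-Switching Markets: No-Arbitrage Characterization, Genericity, and a Sharp Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study conditional Pareto efficiency in mean-variance portfolio selection with liability, in a regime-switching market whose Sharpe ratio is bounded away from zero. Strategies are compared almost surely through the mean and variance of terminal wealth given the history of the Markov chain. Optimizers of the expected conditional mean-variance criterion are known to be efficient in this sense, and we characterize all efficient strategies. Each strategy is described by a scalar index process and a residual. It is efficient if and only if the residual vanishes and the index, regarded as a price, admits no arbitrage under quadratic trading costs. This leads to a dichotomy. If no absorbing regime is reachable, the efficient indices form a dense $G_\delta$ subset of the cone of all nonnegative square-integrable processes adapted to the chain. Otherwise they are nowhere dense. For irreducible chains, piecewise Lipschitz coefficients, and continuous, piecewise smooth regime feedback rules without tangential ties, we obtain an explicit necessary and sufficient test for efficiency. The test constrains only the regimes of largest and smallest exposure, does not involve the transition rates, and contains the sharp constant $3$. We also find the pathwise efficient frontier and all conditional means for which an almost surely minimal conditional variance exists.
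\end{abstract}

\end{frontmatter}

\section{Introduction}

A portfolio is mean-variance efficient if no other portfolio improves the mean or the variance of terminal wealth without worsening the other~\cite{Markowitz}. When these two moments are numbers, the efficient portfolios are found by minimizing weighted combinations of them. Zhou and Li~\cite{ZhouLi} carried this out in continuous time by indefinite linear quadratic (LQ) control. Zhou and Yin~\cite{ZhouYin} allowed a Markov chain to modulate the market, Xie et al.~\cite{XieLiWang} included a liability, and Wu et al.~\cite{WuLiXiongZhang} recently treated regime-switching jump diffusions. In each of these models the efficient strategies form a one-parameter family.

In a conditional mean-variance problem, the moments are computed given the history of the market environment. Such moments describe the average and the dispersion of wealth in a large population that shares the environment but has independent individual noise; see Nguyen et al.~\cite{NguyenYinHoang} for the underlying law of large numbers. Pham~\cite[Section~4.2]{Pham} solved an expected conditional mean-variance problem with a Brownian factor and a random risk aversion. Guo et al.~\cite[Section~6]{GuoWangWang} solved the regime-switching problem with liability as an application of their indefinite conditional mean-field LQ theory. They observed that their optimal strategies are \emph{conditionally Pareto efficient}: the two conditional moments cannot be improved along almost every regime history at once. They also pointed out that their conditional mean-variance curve does not identify the least conditional variance for a prescribed conditional mean.

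This paper asks which strategies are conditionally Pareto efficient. There is now one pair of objectives for each regime history. The pairs cannot be treated separately, because the investor learns the history only gradually. This distinguishes the problem from that of Hansen and Richard~\cite{HansenRichard}, where the conditioning information is available when the portfolio is chosen. The theorem of Arrow et al.~\cite{ABB} suggests that efficient points can be approximated by optimizers of weighted criteria. In the present problem, however, such an approximation says very little. Unless the chain can be absorbed, we show that every strategy satisfying two elementary necessary conditions can be approximated in this way.

Our approach identifies an improvement of a strategy with an arbitrage in an auxiliary market with quadratic trading costs. We briefly explain how our results relate to earlier work on such markets. Guasoni and R\'asonyi~\cite{GuasoniRasonyi}, following Dolinsky and Soner~\cite{DolinskySoner}, proved a superhedging duality for c\`adl\`ag prices under superlinear frictions. Our dual formula is an analogue for prices that are only square integrable, and it is also close in spirit to Stein's criterion for admissibility~\cite{Stein}. Guasoni et al.~\cite{GRS}, Bender et al.~\cite{BPS}, and R\'asonyi and Sayit~\cite{RasonyiSayit} approximated prices that have conditional full support, or are sticky, by martingales under equivalent measures. We borrow their idea of reweighting events of positive conditional probability. The no-arbitrage theorems of~\cite{GuasoniRasonyi,RasonyiSayit} exclude a sure gain. Efficiency requires the exclusion of gains that may vanish on some histories, including gains made from zero capital in arbitrarily short times, as in the immediate arbitrage of Delbaen and Schachermayer~\cite{DelbaenSchachermayer}. We determine when these occur by a direct pathwise argument.

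Assuming throughout that the Sharpe ratio is bounded away from zero, we obtain the following results.
\begin{itemize}
\item We characterize all conditionally Pareto efficient strategies by a no-arbitrage property of a scalar index, and equivalently by a dual formula (Theorem~\ref{thm:char}). Optimizers of weighted criteria, including those of~\cite{GuoWangWang}, have indices that are martingales under equivalent measures. We also settle the question of minimal conditional variance for a prescribed conditional mean (Proposition~\ref{pro:frontier}).

\item We prove a dichotomy for the size of the efficient set (Theorem~\ref{thm:generic}). With one regime, the efficient indices form a half-line. If no absorbing regime is reachable, they form a dense $G_\delta$ subset of the whole nonnegative cone, however rare the switches are. In that case a typical efficient strategy optimizes no criterion with bounded weights. If an absorbing regime is reachable, the efficient indices are nowhere dense.

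\item For irreducible chains and regime feedback rules satisfying piecewise smoothness and nontangency conditions, we show that efficiency is equivalent to nonnegativity and two explicit inequalities (Theorem~\ref{thm:test}). The conditions on the rule hold for every continuous piecewise linear rule. The competing strategies are arbitrary, and no Riccati equation has to be solved.
\end{itemize}

Section~\ref{sec:form} sets up the model. Section~\ref{sec:general} deals with general strategies and Section~\ref{sec:feedback} with regime feedback strategies. Section~\ref{sec:examples} applies the test to the bull and bear market of~\cite{GuoWangWang}, and Section~\ref{sec:concl} closes with open questions. The longer proofs are collected in the appendices.

\section{Problem Formulation}\label{sec:form}

We write $M^\top$ for the transpose of $M$, $|x|_M^2=x^\top Mx$, $x^\pm=\max\{\pm x,0\}$, and $\mathbb I_A$ for the indicator of $A$. The letter $C$ denotes a deterministic constant whose value may change between occurrences.

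Fix $T>0$. Let $\theta$ be a right-continuous, time-homogeneous Markov chain on $\mathbb D=\{1,\dots,d\}$ with deterministic initial regime $\ell_0$. A regime is \emph{reachable} if $\theta$ visits it with positive probability, and \emph{absorbing} if its exit rate is zero. Let $W=(\bar W,W^{d'+1})$ be a $(d'+1)$-dimensional Brownian motion independent of $\theta$. The augmented filtrations of $(W,\theta)$ and $\theta$ are $\mathbb F$ and $\mathbb F^\theta$. We write $\E_t^\theta$ and $\VAR_t^\theta$ for expectation and variance given $\mathcal F_t^\theta$, and always use progressively measurable versions. The space of square-integrable, $\mathbb F$-progressively measurable, $\mathbb R^m$-valued processes is $\mathcal L^2_{\mathbb F}([0,T];\mathbb R^m)$, and similarly for $\mathbb F^\theta$. Processes that agree $\dd t\otimes\dd\PP$-almost everywhere are identified. The argument $(\theta_t,t)$ of a coefficient is usually suppressed.

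We use the market of~\cite[Section~6]{GuoWangWang}. A strategy $u\in\mathcal U:=\mathcal L^2_{\mathbb F}([0,T];\mathbb R^m)$ gives the amounts held in $m$ stocks. Net wealth satisfies
\begin{equation}\label{equ:wealth}
\dd X_t^u=\bigl[rX_t^u+b^\top u_t-a\bigr]\dd t+\bigl(\sigma^\top u_t-c\bigr)^\top\dd\bar W_t-\eta\,\dd W_t^{d'+1},\qquad X_0^u=x\in\mathbb R.
\end{equation}
Here $r$ is the interest rate, $b\in\mathbb R^m$ is the excess return, and $\sigma\in\mathbb R^{m\times d'}$ is the volatility. The liability has drift $a$ and Brownian loadings $c\in\mathbb R^{d'}$ and $\eta\in\mathbb R$. Set
\[
M=\sigma\sigma^\top,\qquad \kappa=b^\top M^{-1}b,\qquad \pi^L=M^{-1}\sigma c,\qquad \varpi=|c|^2+\eta^2-|\pi^L|_M^2\geq0 .
\]
Thus $\kappa$ is the squared Sharpe ratio. Our standing assumption is the following.
\begin{enumerate}[label=$\mathbf{(A\arabic*)}$,leftmargin=3em]
\item\label{A1} The coefficients $r,b,\sigma,a,c,\eta$ are bounded Borel functions of $(\ell,t)\in\mathbb D\times[0,T]$. For some $\varepsilon_0>0$, one has $M_{(\ell,t)}\geq\varepsilon_0\mathbf I_{m\times m}$ and $\kappa_{(\ell,t)}\geq\varepsilon_0$ for all $(\ell,t)$.
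\end{enumerate}
The lower bound on $\kappa$ is additional to the assumptions of~\cite{GuoWangWang}.

\begin{Definition}
A strategy $u'\in\mathcal U$ \emph{dominates} $u\in\mathcal U$ if
\[
\E_T^\theta[X_T^{u'}]\geq\E_T^\theta[X_T^{u}]\quad\text{and}\quad\VAR_T^\theta[X_T^{u'}]\leq\VAR_T^\theta[X_T^{u}]\quad\text{a.s.},
\]
and one of these inequalities is strict with positive probability. A strategy that is not dominated is \emph{conditionally Pareto efficient}, or simply \emph{efficient}.
\end{Definition}

\noindent\textbf{Problem CPE.} Determine all efficient strategies in $\mathcal U$.
\medskip

We call a strategy \emph{supported} if it minimizes over $\mathcal U$ a weighted criterion
\begin{equation}\label{equ:weighted}
J^{\Gamma,\Xi}(u)=\E\Bigl\{\frac{\Gamma}{2}\,\VAR_T^\theta[X_T^u]-\Xi\,\E_T^\theta[X_T^u]\Bigr\},
\end{equation}
where $\Gamma>0$ and $\Xi\geq0$ are bounded and $\mathcal F_T^\theta$-measurable. The criterion of~\cite{GuoWangWang} has $\Gamma=\gamma_{\theta_T}$ and $\Xi=1$.

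As in~\cite{GuoWangWang}, put $\mathcal R_{s,t}=\mathrm e^{\int_s^tr\,\dd v}$, $\mathcal H_{s,t}=\mathrm e^{\int_s^t(2r-\kappa)\dd v}$, and
\[
\mathcal A_T=x\mathcal R_{0,T}+\int_0^T\mathcal R_{t,T}\bigl(b^\top\pi^L-a\bigr)\dd t,\qquad \mathcal C_T=\int_0^T\mathcal H_{t,T}\,\varpi\,\dd t.
\]
We also need the processes
\[
K_t=\int_0^t\kappa\,\dd s,\qquad \nu_t=1-\mathrm e^{-K_t},\qquad \mathcal E_t=\mathrm e^{\int_0^t(\kappa-r)\dd s}.
\]
By \ref{A1}, the quantities $\mathcal R$, $\mathcal H$, $\mathcal E$ and $\dot\nu=\kappa\mathrm e^{-K}$ lie between two positive constants. Let $\mathcal G=\mathcal L^2_{\mathbb F^\theta}([0,T];\mathbb R)$, with the equivalent Hilbert norm $\|g\|^2=\E\int_0^Tg_t^2\,\dd\nu_t$. Its closed cone of nonnegative elements is denoted by $\mathcal G_+$.

\section{General Strategies Case}\label{sec:general}

We begin with a change of coordinates. For $u\in\mathcal U$, write
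\begin{equation}\label{equ:coord}
u_t=\pi^L+M^{-1}b\,\bigl(h_t-X_t^u+\E_t^\theta[X_t^u]\bigr)+w_t,\qquad h_t=\frac{b^\top\bigl(\E_t^\theta[u_t]-\pi^L\bigr)}{\kappa},\qquad g_t=\mathcal E_th_t.
\end{equation}
We call $h$ the \emph{exposure}, $g$ the \emph{index}, and $w$ the \emph{residual} of $u$. The residual belongs to $\mathcal W=\{w\in\mathcal U: b^\top\E_t^\theta[w_t]=0\}$.

\begin{Lemma}\label{lem:coord}
Under assumption \ref{A1}, the map $u\mapsto(g,w)$ is an affine homeomorphism from $\mathcal U$ onto $\mathcal G\times\mathcal W$, and
\begin{equation}\label{equ:moments}
\begin{aligned}
\E_T^\theta[X_T^u]&=\mathcal A_T+\mathcal R_{0,T}\int_0^Tg_t\,\dd\nu_t,\\
\VAR_T^\theta[X_T^u]&=\mathcal C_T+\mathcal H_{0,T}\int_0^Tg_t^2\,\dd\nu_t+\int_0^T\mathcal H_{t,T}\,\E_t^\theta\bigl[|w_t|_M^2\bigr]\dd t.
\end{aligned}
\end{equation}
\end{Lemma}
\begin{proof}
See \ref{app:coord}.
\end{proof}

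From now on, we identify $u$ with $(g,w)$. The next result gives the pathwise frontier.

\begin{Proposition}\label{pro:frontier}
Under assumption \ref{A1}, every $u\in\mathcal U$ satisfies
\begin{equation}\label{equ:frontier}
\VAR_T^\theta[X_T^u]\geq\mathcal C_T+\frac{\bigl(\E_T^\theta[X_T^u]-\mathcal A_T\bigr)^2}{\mathrm e^{K_T}-1}\quad\text{a.s.}
\end{equation}
The following statements are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Equality holds almost surely in \eqref{equ:frontier}.
\item Every $u'\in\mathcal U$ with $\E_T^\theta[X_T^{u'}]=\E_T^\theta[X_T^u]$ a.s.\ satisfies $\VAR_T^\theta[X_T^{u'}]\geq\VAR_T^\theta[X_T^u]$ a.s.
\item $w=0$ and $g$ is a deterministic constant.
\end{enumerate}
Hence a prescribed conditional mean admits a strategy of almost surely minimal conditional variance if and only if it equals $\mathcal A_T+\lambda\mathcal R_{0,T}(1-\mathrm e^{-K_T})$ for some $\lambda\in\mathbb R$.
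\end{Proposition}
\begin{proof}
We have $(\int_0^Tg\,\dd\nu)^2\leq\nu_T\int_0^Tg^2\,\dd\nu$ and $\mathcal H_{0,T}=\mathrm e^{-K_T}\mathcal R_{0,T}^2$. Together with \eqref{equ:moments}, this gives \eqref{equ:frontier} and the implications (c)$\Rightarrow$(a)$\Rightarrow$(b).

Assume (b). Comparison with $(g,0)$ gives $w=0$. For an integer $k\geq1$, let $\delta_t=\cos(k\pi t/T)/\dot\nu_t$, so that $\int_0^T\delta\,\dd\nu=0$. Comparing $u$ with $(g\pm\delta/n,0)$ and letting $n\to\infty$ gives $\int_0^Tg_t\cos(k\pi t/T)\,\dd t=0$ a.s. Thus almost every path of $g$ is a.e.\ constant. This constant equals $t^{-1}\int_0^tg_s\,\dd s$ for every $t>0$. It is therefore $\mathcal F^\theta_{0+}$-measurable and hence deterministic.
\end{proof}

For bounded $\mathcal F_T^\theta$-measurable variables $\alpha>0$ and $\zeta\geq0$, let $\alpha_t=\E_t^\theta[\alpha]$ and $\zeta_t=\E_t^\theta[\zeta]$ be the associated c\`adl\`ag martingales, and set
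\[
S_t^{\alpha,\zeta}=\zeta_t/\alpha_t.
\]
By Bayes' rule, $S^{\alpha,\zeta}$ is a nonnegative c\`adl\`ag martingale under the equivalent probability with density $\alpha/\E\alpha$.

\begin{Lemma}\label{lem:supported}
Suppose that \ref{A1} holds, and put $\alpha=\Gamma\mathcal H_{0,T}$ and $\zeta=\Xi\mathcal R_{0,T}$. A strategy $(g,w)$ minimizes \eqref{equ:weighted} if and only if $w=0$ and $g=S^{\alpha,\zeta}$. Every supported strategy is efficient.
\end{Lemma}
\begin{proof}
By \eqref{equ:moments}, $J^{\Gamma,\Xi}$ is the sum of a constant, a nonnegative functional of $w$ that vanishes only at $w=0$, and
\[
\E\int_0^T\Bigl(\frac12\alpha_tg_t^2-\zeta_tg_t\Bigr)\dd\nu_t.
\]
The last functional is convex with gradient $\alpha_tg_t-\zeta_t$, which proves the first assertion. A strategy dominating the minimizer would be a second minimizer, which is impossible.
\end{proof}

\begin{Remark}
For constant risk aversion $\gamma$, the optimal strategy of~\cite{GuoWangWang} has index $\E_t^\theta[\mathcal R_{0,T}]/(\gamma\E_t^\theta[\mathcal H_{0,T}])$. Since $\mathcal R_{0,T}=\mathcal E_T\mathcal H_{0,T}$ and $\mathcal F^\theta_{T-}=\mathcal F_T^\theta$, this index is constant exactly when $\int_0^T(\kappa-r)\dd t$ is deterministic. In every other case, the conditional mean-variance curve of~\cite{GuoWangWang} lies strictly inside the frontier \eqref{equ:frontier} with positive probability.
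\end{Remark}

We now introduce the auxiliary market. For $g,\delta\in\mathcal G$, define
\begin{equation}\label{equ:market}
\Delta_t=\int_0^t\delta_s\,\dd\nu_s,\qquad I_t=\frac12\int_0^t\frac{\dot\Delta_s^2}{\dot\nu_s}\,\dd s,\qquad B_t=-\int_0^tg_s\,\dd\Delta_s-I_t.
\end{equation}
Consider a trader who starts with nothing, holds $\Delta_t$ units of an asset with price $g_t$, and has paid the quadratic trading cost $I_t$. Then $B_t$ is the cash balance.

\begin{Definition}
A process $\delta\in\mathcal G$ is an \emph{arbitrage} for $g$ if $\Delta_T\geq0$ and $B_T\geq0$ a.s., and $\PP(\Delta_T+B_T>0)>0$.
\end{Definition}

Define also
\[
\mathcal K(g)=\Bigl\{f\in\mathcal G:\ \int_0^Tf\,\dd\nu\geq\int_0^Tg\,\dd\nu\ \text{ and }\ \int_0^Tf^2\,\dd\nu\leq\int_0^Tg^2\,\dd\nu\ \text{ a.s.}\Bigr\}.
\]
This closed convex set contains $g$, so it has a unique element $g^*$ of least norm. Finally, let
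\begin{equation}\label{equ:rho}
\rho(g)=\inf_{\alpha\geq1,\ \zeta\geq0}\E\int_0^T\alpha_t\bigl(g_t-S_t^{\alpha,\zeta}\bigr)^2\dd\nu_t,
\end{equation}
where $\alpha$ and $\zeta$ range over bounded $\mathcal F_T^\theta$-measurable variables. The following theorem solves \textbf{Problem CPE}.

\begin{Theorem}\label{thm:char}
Suppose that \ref{A1} holds. For a strategy $u=(g,w)$, the following statements are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $u$ is efficient.
\item $w=0$ and there is no arbitrage for $g$.
\item $w=0$ and $\mathcal K(g)=\{g\}$.
\item $w=0$ and $\rho(g)=0$.
\end{enumerate}
They imply $g\in\mathcal G_+$. Moreover, for every $g\in\mathcal G$,
\begin{equation}\label{equ:duality}
\rho(g)=\|g\|^2-\|g^*\|^2.
\end{equation}
The strategy $(g^*,0)$ is always efficient, and it dominates $u$ whenever $u$ is not efficient.
\end{Theorem}
\begin{proof}
See \ref{app:char}.
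\end{proof}

Let $\mathcal P$ and $\mathcal S$ be the sets of indices of efficient and supported strategies, respectively. Then $\mathcal S\subset\mathcal P\subset\mathcal G_+$. If $d=1$, Jensen's inequality and (c) show that $\mathcal P$ consists of the nonnegative constants. Regime switching can change this completely.

\begin{Theorem}\label{thm:generic}
Suppose that \ref{A1} holds.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If no absorbing regime is reachable, then $\mathcal P$ is a dense $G_\delta$ subset of $\mathcal G_+$, whereas $\mathcal S$ is dense and meagre in $\mathcal G_+$. Outside a meagre set, every $g\in\mathcal G_+$ belongs to $\mathcal P\setminus\mathcal S$ and is almost surely essentially unbounded on every nondegenerate time interval.
\item If an absorbing regime is reachable, then $\mathcal P$ is nowhere dense in $\mathcal G_+$.
\end{enumerate}
\end{Theorem}
\begin{proof}
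See \ref{app:generic}.
\end{proof}

In case (i), the closure in $\mathcal U$ of the set of efficient strategies is therefore exactly $\{(g,w):g\geq0,\ w=0\}$. One consequence is that efficient strategies can perform arbitrarily badly.

\begin{Corollary}
Suppose that \ref{A1} holds and no absorbing regime is reachable. For every $\varepsilon>0$, there is an efficient strategy $u$ such that
\[
\PP\Bigl(\E_T^\theta[X_T^u]<\mathcal A_T+\varepsilon,\ \ \VAR_T^\theta[X_T^u]>1/\varepsilon\Bigr)>1-\varepsilon.
\]
For small $\varepsilon$, the fixed strategy $(1,0)$ is strictly better in both moments on this event.
\end{Corollary}
\begin{proof}
The index $g^n=n^{3/4}\mathbb I_{[0,1/n]}$ satisfies $\int_0^Tg^n\,\dd\nu\leq Cn^{-1/4}$ and $\int_0^T(g^n)^2\,\dd\nu\geq n^{1/2}/C$ for large $n$. Fix a large $n$ and approximate $g^n$ by elements of $\mathcal P$. Both integrals converge in probability, so \eqref{equ:moments} gives the first assertion. The strategy $(1,0)$ has conditional mean at least $\mathcal A_T+1/C$ and conditional variance at most $C$.
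\end{proof}

\begin{Remark}
Lemma~\ref{lem:coord}, Proposition~\ref{pro:frontier}, Lemma~\ref{lem:supported}, Theorem~\ref{thm:char}, and the conclusion of Theorem~\ref{thm:generic}(i) also hold for a Brownian environment as in~\cite{Pham}. There $\mathbb F^\theta$ is generated by a Brownian motion $W^0$ independent of $W$, and the coefficients are $\mathbb F^\theta$-progressive and obey the bounds in \ref{A1}. The only change is in Step~1 of \ref{app:generic}. The events $A_k^0,A_k^-,A_k^+$ become the events that $W^0_{t_k+\varepsilon}-W^0_{t_k}$ lies in $[-1,1]$, below $-1$, and above $1$.
\end{Remark}

\section{Regime Feedback Strategies Case}\label{sec:feedback}

By Theorem~\ref{thm:generic}(i), efficiency generally cannot be decided from an approximation of the strategy in $\mathcal U$. It can nevertheless be decided explicitly for sufficiently regular \emph{regime feedback strategies}
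\begin{equation}\label{equ:feedback}
u_t=-M^{-1}b\,\bigl(X_t^u-\E_t^\theta[X_t^u]\bigr)+\pi^L+h_{(\theta_t,t)}M^{-1}b,
\end{equation}
where $h:\mathbb D\times[0,T]\to\mathbb R$ is deterministic. The optimal strategy of~\cite{GuoWangWang} has this form, with $h=-\varphi/\Phi$ in the notation used there. The coordinates of \eqref{equ:feedback} are $g_t=\mathcal E_th_{(\theta_t,t)}$ and $w=0$.

In this section, a dot denotes a right derivative in time. We use two further assumptions.
\begin{enumerate}[label=$\mathbf{(A\arabic*)}$,leftmargin=3em,start=2]
\item\label{A2} The chain is irreducible and each $h_{(\ell,\cdot)}$ is continuous on $[0,T]$. There is a partition $0=t_0<\dots<t_n=T$ such that, on each $[t_i,t_{i+1})$ and for each $\ell$, the function $h_{(\ell,\cdot)}$ has a Lipschitz derivative and $\kappa_{(\ell,\cdot)}-r_{(\ell,\cdot)}$ is Lipschitz.
\item\label{A3} If $t<T$, $h_{(\ell,t)}=h_{(j,t)}$, and $\dot h_{(\ell,t)}=\dot h_{(j,t)}$, then $h_{(\ell,\cdot)}=h_{(j,\cdot)}$ on a right neighbourhood of $t$.
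\end{enumerate}
Assumption \ref{A3} excludes tangential ties. It holds whenever $h$ is piecewise linear in time. Define
\[
\underline h_t=\min_{\ell\in\mathbb D}h_{(\ell,t)},\qquad \overline h_t=\max_{\ell\in\mathbb D}h_{(\ell,t)},\qquad \psi_{(\ell,t)}=\dot h_{(\ell,t)}+\bigl(\kappa_{(\ell,t)}-r_{(\ell,t)}\bigr)h_{(\ell,t)}.
\]
Between jumps of the chain, the index has derivative $\mathcal E_t\psi_{(\theta_t,t)}$.

\begin{Theorem}\label{thm:test}
Suppose that \ref{A1}--\ref{A3} hold. The strategy \eqref{equ:feedback} is efficient in $\mathcal U$ if and only if $h\geq0$ and, for every $(\ell,t)\in\{(\ell_0,0)\}\cup\bigl(\mathbb D\times(0,T)\bigr)$,
\begin{align}
h_{(\ell,t)}=\underline h_t\quad&\Longrightarrow\quad\psi_{(\ell,t)}\leq3\bigl(\dot h_{(\ell,t)}-\dot{\underline h}_t\bigr),\label{equ:low}\\
h_{(\ell,t)}=\overline h_t\quad&\Longrightarrow\quad\psi_{(\ell,t)}\geq3\bigl(\dot h_{(\ell,t)}-\dot{\overline h}_t\bigr).\label{equ:high}
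\end{align}
The necessity of these conditions does not require \ref{A3}.
\end{Theorem}
\begin{proof}
See \ref{app:test}.
\end{proof}

\begin{Remark}
If the smallest and the largest exposure are each attained by a single regime, the right-hand sides of \eqref{equ:low}--\eqref{equ:high} vanish. The test then says that the index must not rise in the lowest regime and must not fall in the highest one. The intermediate regimes are unconstrained. The test is the same for all irreducible generators, even those with different sets of possible transitions.
\end{Remark}

\begin{Remark}
The factor $3$ matters when a regime separates from an envelope. Suppose that the index rises at rate $p$, while its distance from the lowest price grows like $qt$. A position $\Delta_t$ proportional to $t^k$ has gained $pt\Delta_t/(k+1)$ by time $t$, and a switch can cost it $qt\Delta_t$. The trading cost is of order $t^{2k-1}$, so gains of order $t^{k+1}$ can cover it near $t=0$ only if $k\geq2$. The best power is thus $k=2$, which succeeds when $p>3q$. The sufficiency proof shows that no adapted position succeeds when $p\leq3q$.
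\end{Remark}

\section{Examples}\label{sec:examples}

We use the two-regime market of~\cite[Table~1]{GuoWangWang}, with arbitrary positive transition rates and any bounded liability coefficients. In the bull regime, $r_1=0.06$, $b_1=0.14$, and $\sigma_1=(0.1,0.15)$. In the bear regime, $r_2=0.02$, $b_2=0.03$, and $\sigma_2=(0.2,0.3)$. Writing $\beta_\ell=\kappa_\ell-r_\ell$, we obtain
\[
\beta_1=\frac{353}{650}>0,\qquad\beta_2=-\frac{17}{1300}<0.
\]

\medskip
\noindent\textbf{Example 1.}
Let $h_{(\ell,t)}=h_\ell\geq0$ be constant in time, so that $\psi_{(\ell,t)}=\beta_\ell h_\ell$. If $h_1>h_2$, both \eqref{equ:low} and \eqref{equ:high} hold. If $h_1\leq h_2$, condition \eqref{equ:high} for $\ell=2$ forces $h_2=0$. Hence the strategy is efficient if and only if
\[
h_1>h_2\geq0\qquad\text{or}\qquad h_1=h_2=0.
\]
In particular, $(h_1,h_2)=(1+\varepsilon,1)$ is efficient for every $\varepsilon>0$, while its limit $(1,1)$ is not. The rule $(h_1,h_2)=(1,0)$ is efficient but not supported. Indeed, its index $\mathcal E_t\mathbb I_{\{\theta_t=1\}}$ leaves zero with positive probability. A nonnegative martingale under an equivalent measure cannot do so, and Lemma~\ref{lem:supported} applies.

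\medskip
\noindent\textbf{Example 2.}
Let $h_{(1,t)}=1+kt$ and $h_{(2,t)}=1$, where $k>0$. Conditions \eqref{equ:low}--\eqref{equ:high} hold for all $t>0$. At $t=0$, they reduce to $k+\beta_1\leq3k$ if $\ell_0=1$, and to $\beta_2\geq-3k$ if $\ell_0=2$. Therefore, the strategy is efficient if and only if
\[
k\geq\begin{cases}353/1300,&\ell_0=1,\\ 17/3900,&\ell_0=2.\end{cases}
\]
This shows that the factor $3$ in Theorem~\ref{thm:test} cannot be replaced by any other number.

\section{Concluding remarks}\label{sec:concl}

Under \ref{A1}, conditional Pareto efficiency amounts to a vanishing residual and a no-arbitrage property of one scalar process. Constant indices attain the pathwise frontier, and the optimizers of weighted criteria have indices that are martingales under equivalent measures. If the chain cannot be absorbed, efficiency is generic among strategies with zero residual and nonnegative index. Efficiency alone then places almost no restriction on the exposure, and the choice of weights determines the investment decision.

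Two cases remain open. The explicit test does not cover rules with tangential ties, for which we have Theorem~\ref{thm:char} and the necessary conditions of Theorem~\ref{thm:test}. We have also not treated regimes in which the excess return vanishes, so that trading in the auxiliary market is suspended.

\appendix

\section{Proof of Lemma~\ref{lem:coord}}\label{app:coord}

\begin{proof}
By independence, $W$ remains a Brownian motion when $\mathbb F$ is enlarged by $\mathcal F_T^\theta$ at time zero. Hence the stochastic integrals below have zero mean given $\mathcal F_T^\theta$. Moreover, $\E_T^\theta[\xi]=\E_t^\theta[\xi]$ for every integrable $\mathcal F_t$-measurable $\xi$.

Let $\bar X_t=\E_t^\theta[X_t^u]$ and $Y=X^u-\bar X$. From \eqref{equ:wealth} and \eqref{equ:coord},
\begin{equation}\label{equ:system}
\left\{\begin{aligned}
\dd\bar X_t&=\bigl[r\bar X_t+b^\top\pi^L-a+\kappa h_t\bigr]\dd t,\qquad\bar X_0=x,\\
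\dd Y_t&=\bigl[(r-\kappa)Y_t+b^\top w_t\bigr]\dd t+(\sigma^\top u_t-c)^\top\dd\bar W_t-\eta\,\dd W_t^{d'+1},\qquad Y_0=0,\\
u_t&=\pi^L+M^{-1}b\,(h_t-Y_t)+w_t.
\end{aligned}\right.
\end{equation}
Conversely, take $(g,w)\in\mathcal G\times\mathcal W$ and put $h=g/\mathcal E$. The linear system \eqref{equ:system} has a unique square-integrable solution. Since $b^\top\E_t^\theta[w_t]=0$, the process $\E_t^\theta[Y_t]$ solves a homogeneous linear equation with zero initial value, so it vanishes. The sum $\bar X+Y$ solves \eqref{equ:wealth}, and the resulting $u$ has coordinates $(g,w)$. The map is therefore bijective. It is affine, and the standard estimates for linear SDEs give continuity in both directions.

The quadratic variation of $Y$ has density
\[
|\sigma^\top u_t-c|^2+\eta^2=|u_t-\pi^L|_M^2+\varpi=\kappa(h_t-Y_t)^2+2(h_t-Y_t)\,b^\top w_t+|w_t|_M^2+\varpi.
\]
In It\^o's formula for $Y^2$, the two terms containing $Y_tb^\top w_t$ cancel. The terms $\kappa h_tY_t$ and $h_tb^\top w_t$ have zero conditional mean. Thus $V_t=\E_t^\theta[Y_t^2]$ satisfies
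\[
\dot V_t=(2r-\kappa)V_t+\varpi+\kappa h_t^2+\E_t^\theta\bigl[|w_t|_M^2\bigr],\qquad V_0=0.
\]
Solving the equations for $\bar X$ and $V$, and using
\[
\mathcal R_{t,T}\,\kappa h_t=\mathcal R_{0,T}\,g_t\dot\nu_t,\qquad\mathcal H_{t,T}\,\kappa h_t^2=\mathcal H_{0,T}\,g_t^2\dot\nu_t,
\]
we obtain \eqref{equ:moments}.
\end{proof}

\section{Proof of Theorem~\ref{thm:char}}\label{app:char}

\begin{proof}
\textit{Step 1: Show that (a), (b), and (c) are equivalent.}

For $f=g+\delta$, definition \eqref{equ:market} gives
\begin{equation}\label{equ:dictionary}
\Delta_T=\int_0^T(f-g)\,\dd\nu,\qquad 2B_T=\int_0^T(g^2-f^2)\,\dd\nu.
\end{equation}
Hence $f\in\mathcal K(g)$ if and only if $\Delta_T\geq0$ and $B_T\geq0$ a.s.

By \eqref{equ:moments}, the strategy $(g,0)$ dominates $(g,w)$ if $w\neq0$, and $(g+\delta,0)$ dominates $(g,0)$ if $\delta$ is an arbitrage. Thus (a) implies (b).

Suppose that $g+\delta\in\mathcal K(g)$ with $\delta\neq0$. The terminal position and cash generated by $\delta/2$ are $\Delta_T/2$ and $B_T/2+I_T/4$. Since $\PP(I_T>0)>0$, the process $\delta/2$ is an arbitrage. Thus (b) implies (c).

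Assume (c), and suppose that $(f,w')$ dominates $(g,0)$. By \eqref{equ:moments}, $f\in\mathcal K(g)$, so $f=g$. The variance inequality then gives $w'=0$, which contradicts strictness. Thus (c) implies (a). Since $g^+\in\mathcal K(g)$, statement (c) also implies $g\geq0$.

\textit{Step 2: Prove \eqref{equ:duality}.}

Let $\rho_0=\|g\|^2-\|g^*\|^2$. For $(\alpha,\zeta)$ as in \eqref{equ:rho} and $f\in\mathcal G$, set
\begin{align*}
L(f;\alpha,\zeta)&=\E\Bigl[\alpha\int_0^T(g^2-f^2)\,\dd\nu+2\zeta\int_0^T(f-g)\,\dd\nu\Bigr]\\
&=\E\int_0^T\alpha_t\Bigl[\bigl(g_t-S_t^{\alpha,\zeta}\bigr)^2-\bigl(f_t-S_t^{\alpha,\zeta}\bigr)^2\Bigr]\dd\nu_t.
\end{align*}
This functional is linear in $(\alpha,\zeta)$, and it is concave and continuous in $f$. Since $S^{\alpha,\zeta}$ is bounded, $\rho(g)=\inf_{\alpha,\zeta}\sup_fL(f;\alpha,\zeta)$. The first expression gives $L(g^*;\alpha,\zeta)\geq\rho_0$, so $\rho(g)\geq\rho_0$.

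Fix $\rho_1>\rho_0$. The sets $\mathcal O_{\alpha,\zeta}=\{f:L(f;\alpha,\zeta)\geq\rho_1\}$ are closed and convex, hence weakly closed. The set $\mathcal O_{1,0}$ is bounded, hence weakly compact. These sets have no common point. Indeed, if $f\in\mathcal K(g)$, then $L(f;1,0)\leq\rho_0$. If $f\notin\mathcal K(g)$, one of the two defining inequalities fails on an event $A\in\mathcal F_T^\theta$ of positive probability. Then $L(f;1+n\mathbb I_A,0)$ or $L(f;1,n\mathbb I_A)$ tends to $-\infty$.

By compactness, there are finitely many pairs $(\alpha^i,\zeta^i)$, $1\leq i\leq n$, whose sets already have no common point. The convex set
\[
\bigl\{y\in\mathbb R^n:\ \text{for some }f\in\mathcal G,\ y_i\leq L(f;\alpha^i,\zeta^i)\text{ for all }i\bigr\}
\]
is therefore disjoint from $[\rho_1,\infty)^n$. Separation yields a probability vector $(\lambda_i)$ such that $\sum_i\lambda_iL(f;\alpha^i,\zeta^i)\leq\rho_1$ for all $f$. The pair $\sum_i\lambda_i(\alpha^i,\zeta^i)$ is admissible in \eqref{equ:rho}, so $\rho(g)\leq\rho_1$. Letting $\rho_1\downarrow\rho_0$ proves \eqref{equ:duality}.

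\textit{Step 3: Prove the remaining assertions.}

Every element of $\mathcal K(g)$ has norm at most $\|g\|$, and the element of least norm is unique. Hence $\rho(g)=0$ if and only if $\mathcal K(g)=\{g\}$, so (c) and (d) are equivalent. Similarly, $\mathcal K(g^*)\subset\mathcal K(g)$ gives $\mathcal K(g^*)=\{g^*\}$, and $(g^*,0)$ is efficient. If $u$ is not efficient, then $w\neq0$ or $\|g^*\|<\|g\|$. In either case, $(g^*,0)$ dominates $u$ by \eqref{equ:moments}.
\end{proof}

\section{Proof of Theorem~\ref{thm:generic}}\label{app:generic}

\begin{proof}
In Steps 1--3, we assume that no absorbing regime is reachable.

\textit{Step 1: Show that $\mathcal S$ is dense in $\mathcal G_+$.}

By the density of elementary processes and truncation, it suffices to approximate
\[
g=\sum_{k=0}^{n-1}\xi_k\mathbb I_{[t_k,t_{k+1})},\qquad0=t_0<\dots<t_n=T,
\]
where $\xi_k$ is $\mathcal F^\theta_{t_k}$-measurable with values in $[1/N,N]$ for some $N>1$. Fix $0<\varepsilon<\min_k(t_{k+1}-t_k)$. Let $A_k^0$, $A_k^-$, and $A_k^+$ be the events that $\theta$ has no jump, one jump, and at least two jumps in $(t_k,t_k+\varepsilon]$, respectively. Their probabilities given $\mathcal F^\theta_{t_k}$ depend only on $\theta_{t_k}$ and are positive in every reachable regime. They are therefore bounded below by a positive constant. Also, $\PP(A_k^0)\to1$ as $\varepsilon\downarrow0$.

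Put $N_k=(k+2)N$ for $k\geq-1$, and define
\[
Z_{-1}=1,\qquad Z_k=\xi_k\mathbb I_{A_k^0}+N_k^{-1}\mathbb I_{A_k^-}+N_k\mathbb I_{A_k^+},\quad 0\leq k<n.
\]
Then $Z_{k-1}\in[N_{k-1}^{-1},N_{k-1}]$. Choose a constant $p_k^0\in(0,1)$ so small that $z_k=(Z_{k-1}-p_k^0\xi_k)/(1-p_k^0)$ takes values in a compact subinterval of $(N_k^{-1},N_k)$. Set
\[
p_k^+=(1-p_k^0)\frac{z_k-N_k^{-1}}{N_k-N_k^{-1}},\qquad p_k^-=1-p_k^0-p_k^+,\qquad D_k=\sum_{i\in\{0,-,+\}}\frac{p_k^i\,\mathbb I_{A_k^i}}{\PP(A_k^i\mid\mathcal F_{t_k}^\theta)}.
\]
The variables $p_k^i$ are $\mathcal F_{t_k}^\theta$-measurable. The variables $D_k$ and $Z_k$ are $\mathcal F^\theta_{t_k+\varepsilon}$-measurable and lie between positive constants. By construction,
\[
\E_{t_k}^\theta[D_k]=1,\qquad\E_{t_k}^\theta[D_kZ_k]=Z_{k-1}.
\]
Let $\alpha=D_0\cdots D_{n-1}$ and $\zeta=\alpha Z_{n-1}$. For $t\in[t_k+\varepsilon,t_{k+1}]$, the tower property gives $\alpha_t=D_0\cdots D_k$ and $\zeta_t=\alpha_tZ_k$. Thus $S_t^{\alpha,\zeta}=\xi_k$ on $A_k^0$ for these $t$. Since $0\leq S^{\alpha,\zeta}\leq N_{n-1}$,
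\[
\|S^{\alpha,\zeta}-g\|^2\leq CN_{n-1}^2\sum_{k=0}^{n-1}\bigl(\varepsilon+1-\PP(A_k^0)\bigr)\longrightarrow0\qquad\text{as }\varepsilon\downarrow0.
\]
Lemma~\ref{lem:supported}, with $\Gamma=\alpha/\mathcal H_{0,T}$ and $\Xi=\zeta/\mathcal R_{0,T}$, shows that $S^{\alpha,\zeta}\in\mathcal S$.

\textit{Step 2: Show that $\mathcal P$ is a dense $G_\delta$ set.}

By \eqref{equ:rho}, $\rho$ is an infimum of continuous functions on $\mathcal G$, so it is upper semicontinuous. Theorem~\ref{thm:char} gives $\mathcal P=\bigcap_{n\geq1}\{g\in\mathcal G_+:\rho(g)<1/n\}$, which is a $G_\delta$ set. It is dense because it contains $\mathcal S$.

\textit{Step 3: Show that typical indices are unbounded and that $\mathcal S$ is meagre.}

For $n\geq1$ and a nondegenerate interval $Q\subset[0,T]$ with rational endpoints, let
\[
\mathcal N_{Q,n}=\bigl\{g\in\mathcal G_+:\ \PP(g\leq n\text{ a.e.\ on }Q)\geq1/n\bigr\}.
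\]
Suppose that $g^k\in\mathcal N_{Q,n}$ and $g^k\to g$. Along a subsequence, the paths converge in $L^2(0,T)$ almost surely. With probability at least $1/n$, infinitely many terms of this subsequence are at most $n$ a.e.\ on $Q$, and then so is $g$. Thus $\mathcal N_{Q,n}$ is closed. It has empty interior in $\mathcal G_+$, because $g+(n+1)\mathbb I_{Q'}\notin\mathcal N_{Q,n}$ for every nondegenerate interval $Q'\subset Q$, however short.

The countable union of these sets is meagre. Outside it, $g$ is almost surely essentially unbounded on every nondegenerate interval. The union contains $\mathcal S$, since supported indices have c\`adl\`ag versions by Lemma~\ref{lem:supported}. This completes the proof of (i).

\textit{Step 4: Prove (ii).}

Let $j$ be reachable and absorbing. The event $A=\{\theta_{T/2}=j\}$ has positive probability. On $A$, every $\mathcal F_T^\theta$-measurable variable agrees a.s.\ with an $\mathcal F^\theta_{T/2}$-measurable one. Given $g\in\mathcal P$, we may therefore define $f\in\mathcal G$ by replacing $g$ on $[T/2,T]\times A$ with its pathwise $\dd\nu$-average over $[T/2,T]$. Jensen's inequality gives $f\in\mathcal K(g)$, so $f=g$.

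Hence $\mathcal P$ lies in the closed subspace of processes whose paths are a.e.\ constant on $[T/2,T]$ on the event $A$. If $g\in\mathcal G_+$ belongs to this subspace, then $g_t+\varepsilon t$ does not, for any $\varepsilon>0$. Thus $\mathcal P$ is nowhere dense in $\mathcal G_+$.
\end{proof}

\section{Proof of Theorem~\ref{thm:test}}\label{app:test}

\begin{proof}
By \ref{A1} and \ref{A2}, the processes $\mathcal E_t$, $\mathcal E_th_{(j,t)}$, $\mathcal E_t\underline h_t$, and $\mathcal E_t\overline h_t$ are bounded and Lipschitz in $t$, with deterministic constants. Each $\psi_{(j,\cdot)}$ is bounded, and it is Lipschitz on a right neighbourhood of every $t<T$. Furthermore,
\begin{equation}\label{equ:envelope}
\dot{\underline h}_t=\min\bigl\{\dot h_{(j,t)}:h_{(j,t)}=\underline h_t\bigr\},\qquad\dot{\overline h}_t=\max\bigl\{\dot h_{(j,t)}:h_{(j,t)}=\overline h_t\bigr\}.
\end{equation}

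\textit{Step 1: Prove necessity.}

If the strategy is efficient, then $g\geq0$ by Theorem~\ref{thm:char}. Irreducibility and continuity give $h\geq0$.

Suppose that \eqref{equ:low} fails at $(\ell,\tau)$. Then $h_{(\ell,\tau)}=\underline h_\tau$ and $p>3q$, where $p=\psi_{(\ell,\tau)}$ and $q=\dot h_{(\ell,\tau)}-\dot{\underline h}_\tau$. The event $\{\theta_\tau=\ell\}$ has positive probability. Set $\Delta=0$ off this event. On it, let $\varsigma$ be the minimum of $\tau+\varepsilon$ and the first jump time after $\tau$, and put $s=\varsigma-\tau\in(0,\varepsilon]$. Here $\varepsilon\in(0,1)$ is small and $\tau+2\varepsilon<T$. Define
\[
\Delta_t=\begin{cases}\varepsilon^2(t-\tau)^2,&\tau\leq t\leq\varsigma,\\ \varepsilon^2s^2-\varepsilon s\,(t-\varsigma),&\varsigma\leq t\leq\varsigma+\varepsilon s,\\ 0,&\text{otherwise}.\end{cases}
\]
This process is adapted and has a bounded derivative, so $\delta=\dot\Delta/\dot\nu\in\mathcal G$. Moreover, $\Delta_T=0$ and $I_T\leq C\varepsilon^3s^3$.

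The chain stays in $\ell$ on $[\tau,\varsigma)$. Integration by parts gives
\[
-\int_\tau^\varsigma g_t\,\dd\Delta_t=\int_\tau^\varsigma\Delta_t\mathcal E_t\psi_{(\ell,t)}\,\dd t-\mathcal E_\varsigma h_{(\ell,\varsigma)}\Delta_\varsigma.
\]
During liquidation, $g_t\geq\mathcal E_\varsigma\underline h_\varsigma-C\varepsilon s$, whatever the chain does. Hence
\begin{align*}
B_T&\geq\int_\tau^\varsigma\Delta_t\mathcal E_t\psi_{(\ell,t)}\,\dd t-\mathcal E_\varsigma\bigl(h_{(\ell,\varsigma)}-\underline h_\varsigma\bigr)\Delta_\varsigma-C\varepsilon^3s^3\\
&\geq\varepsilon^2s^3\Bigl[\mathcal E_\tau\Bigl(\frac p3-q\Bigr)-C\varepsilon\Bigr].
\end{align*}
The second inequality uses $|\mathcal E_t\psi_{(\ell,t)}-\mathcal E_\tau p|\leq Cs$ on $[\tau,\varsigma]$, together with $|h_{(\ell,\varsigma)}-\underline h_\varsigma-qs|\leq Cs^2$ and $s\leq\varepsilon$. For small $\varepsilon$, we obtain $B_T>0$ on $\{\theta_\tau=\ell\}$. Thus $\delta$ is an arbitrage, and the strategy is not efficient.

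This construction does not use the sign of $h$, and $B$ is unchanged when $(h,\Delta)$ is replaced by $(-h,-\Delta)$. The same argument therefore gives an arbitrage if \eqref{equ:high} fails.

\medskip
For sufficiency, assume that $h\geq0$ and that \eqref{equ:low}--\eqref{equ:high} hold. Let $g+\delta\in\mathcal K(g)$. By Theorem~\ref{thm:char}, it is enough to prove that $I_T=0$ a.s.

The triangle inequality in $L^2(\dd\nu)$ gives $I_T\leq2\int_0^Tg^2\,\dd\nu\leq C$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{equ:holder}
\int_s^t|\dot\Delta_v|\,\dd v\leq C\sqrt{(t-s)(I_t-I_s)}\leq C\sqrt{t-s},\qquad s\leq t.
\end{equation}
Define the value of the position at the current price and at the least favourable regime price by
\[
G_t=B_t+g_t\Delta_t,\qquad U_t=B_t+\mathcal E_t\bigl(\underline h_t\Delta_t^+-\overline h_t\Delta_t^-\bigr)\leq G_t.
\]
Both processes are bounded, and $U$ is continuous. By \eqref{equ:dictionary} and $h\geq0$, we have $G_T\geq0$ a.s. If $\theta=j$ on $[s,t]$, integration by parts gives
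\begin{equation}\label{equ:gain}
G_t-G_s=\int_s^t\Delta_v\mathcal E_v\psi_{(j,v)}\,\dd v-(I_t-I_s).
\end{equation}

\textit{Step 2: Show that $U\geq0$ on $[0,T]$ almost surely.}

Let $\chi(t)=\operatorname{ess\,inf}G_t$ and $\underline\chi(t)=\operatorname{ess\,inf}U_t$, so that $\underline\chi\leq\chi$. For $s<t$, put
\[
e(s,t)=\sum_{j:\,h_{(j,s)}=\underline h_s}\int_s^t\psi_{(j,v)}^+\,\dd v+\sum_{j:\,h_{(j,s)}=\overline h_s}\int_s^t\psi_{(j,v)}^-\,\dd v.
\]
We claim that
\begin{equation}\label{equ:chi}
\chi(t)\leq\underline\chi(s)+Ce(s,t)+C(t-s)^{3/2},\qquad0\leq s<t\leq T.
\end{equation}
Let $J$ be the first regime attaining $\underline h_s$ if $\Delta_s\geq0$, and the first regime attaining $\overline h_s$ otherwise. Then $J$ is $\mathcal F_s^\theta$-measurable and $U_s=B_s+\mathcal E_sh_{(J,s)}\Delta_s$. Fix $s'\in(s,t)$. By irreducibility and the Markov property, the event
\[
\bigl\{U_s<\underline\chi(s)+s'-s\bigr\}\cap\bigl\{\theta_v=J\text{ for all }v\in[s',t]\bigr\}
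\]
has positive probability. On this event, \eqref{equ:holder} and the monotonicity of $I$ give $G_{s'}\leq U_s+C\sqrt{s'-s}$. By \eqref{equ:gain}, \eqref{equ:holder}, and the choice of $J$,
\[
G_t-G_{s'}\leq\Delta_s\int_{s'}^t\mathcal E_v\psi_{(J,v)}\,\dd v+C(t-s)^{3/2}\leq Ce(s,t)+C(t-s)^{3/2}.
\]
These estimates bound $\chi(t)$ from above, and letting $s'\downarrow s$ proves \eqref{equ:chi}.

Since $e(s,t)\leq C(t-s)$, inequality \eqref{equ:chi} shows that $\chi(t)-Ct$ is nonincreasing for a suitable $C$. The nonnegative Lipschitz functions $h_{(j,\cdot)}-\underline h$ and $\overline h-h_{(j,\cdot)}$ have derivative zero at almost every point where they vanish. For almost every $s$, conditions \eqref{equ:low}--\eqref{equ:high} therefore imply that all integrands in $e(s,t)$ vanish at $v=s$. By right continuity, $e(s,t)=o(t-s)$ as $t\downarrow s$ for these $s$. Hence \eqref{equ:chi} gives $\chi'\leq0$ almost everywhere.

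The increment of a nonincreasing function is at most the integral of its derivative. Applied to $\chi(t)-Ct$, this yields
\[
\chi(T)-\chi(t)\leq\int_t^T\chi'(v)\,\dd v\leq0.
\]
Thus $\chi(t)\geq\chi(T)\geq0$ for all $t$. Letting $t\downarrow s$ in \eqref{equ:chi} gives $\underline\chi(s)\geq0$ for all $s<T$. The continuity of $U$ completes this step.

\textit{Step 3: Bound the drift by the distance to the envelopes.}

Fix $(\ell,\tau)\in\{(\ell_0,0)\}\cup(\mathbb D\times(0,T))$. We claim that there is $C_1\geq0$, depending on $(\ell,\tau)$, such that
\begin{equation}\label{equ:gap}
\psi_{(\ell,t)}^+\leq\Bigl(\frac3{t-\tau}+C_1\Bigr)\bigl(h_{(\ell,t)}-\underline h_t\bigr),\qquad\psi_{(\ell,t)}^-\leq\Bigl(\frac3{t-\tau}+C_1\Bigr)\bigl(\overline h_t-h_{(\ell,t)}\bigr)
\end{equation}
for all $t>\tau$ close to $\tau$. By symmetry, we consider only the first inequality. Let $y_t=h_{(\ell,t)}-\underline h_t$. If $y_\tau>0$, the claim follows from the boundedness of $\psi$.

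If $y_\tau=0$ and $q=\dot y_\tau>0$, then \eqref{equ:envelope} and \eqref{equ:low} give
\[
y_t\geq q(t-\tau)-C(t-\tau)^2,\qquad\psi_{(\ell,t)}^+\leq3q+C(t-\tau).
\]
The claim follows for large $C_1$.

Finally, suppose that $y_\tau=\dot y_\tau=0$. By \eqref{equ:envelope}, every $j$ with $h_{(j,\tau)}=h_{(\ell,\tau)}$ satisfies $\dot h_{(j,\tau)}\geq\dot h_{(\ell,\tau)}$. By \ref{A3}, either this inequality is strict or the two functions coincide just after $\tau$. Hence $y=0$ on a right neighbourhood of $\tau$. There \eqref{equ:low} gives $\psi_{(\ell,t)}\leq0$, and the claim follows.

\textit{Step 4: Show that trading cannot begin.}

Fix a path on which $U\geq0$, the chain starts in $\ell_0$ and has finitely many jumps, and \eqref{equ:holder} holds. Suppose that $I_T>0$ on this path. Let $\tau=\sup\{t:I_t=0\}<T$ and $\ell=\theta_\tau$. Then $\Delta_\tau=G_\tau=0$, and $I_t>0$ for $t>\tau$. Step~3 applies to $(\ell,\tau)$, because $\tau=0$ implies $\ell=\ell_0$.

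To simplify notation, move the time origin to $\tau$. Choose $\varepsilon>0$ such that $\theta=\ell$ and \eqref{equ:gap} holds on $(0,\varepsilon]$. Put
\[
F_t=\int_0^t\Delta_v\mathcal E_v\psi_{(\ell,v)}\,\dd v.
\]
By \eqref{equ:gain}, $G=F-I$ on $[0,\varepsilon]$. The inequality $U_t\geq0$ therefore reads
\[
F_t-I_t\geq\mathcal E_t\Bigl[\bigl(h_{(\ell,t)}-\underline h_t\bigr)\Delta_t^++\bigl(\overline h_t-h_{(\ell,t)}\bigr)\Delta_t^-\Bigr].
\]
In particular, $F_t\geq I_t>0$ on $(0,\varepsilon]$. Combining the last display with \eqref{equ:gap} gives
\begin{equation}\label{equ:F}
\dot F_t\leq\mathcal E_t\bigl(\psi^+_{(\ell,t)}\Delta_t^++\psi^-_{(\ell,t)}\Delta_t^-\bigr)\leq\Bigl(\frac3t+C_1\Bigr)(F_t-I_t).
\end{equation}
On the other hand, \eqref{equ:holder} gives $|\Delta_v|\leq C\sqrt{vI_t}$ for $v\leq t$. Hence
\begin{equation}\label{equ:FI}
F_t^2\leq C_2\,t^3I_t
\end{equation}
for some $C_2>0$. By \eqref{equ:F} and \eqref{equ:FI}, the positive function $z_t=\mathrm e^{-C_1t}t^{-3}F_t$ satisfies
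\[
\dot z_t\leq-3\mathrm e^{-C_1t}\,t^{-4}I_t\leq-\frac{3z_t^2}{C_2\,t}\qquad\text{for a.e.\ }t\in(0,\varepsilon).
\]
Integrating the resulting inequality for $1/z$ yields
\[
\frac1{z_\varepsilon}\geq\frac1{z_s}+\frac3{C_2}\log\frac\varepsilon s,\qquad0<s<\varepsilon.
\]
The right-hand side tends to infinity as $s\downarrow0$, which is a contradiction. Therefore, $I_T=0$ a.s.\ and $\mathcal K(g)=\{g\}$. By Theorem~\ref{thm:char}, the strategy is efficient.
\end{proof}

\end{document}
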